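\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Jac}{Jac}

\title{Theoretical Limits of Unpaired Translation: $d+1$ Classes Identify the Translator and Recover It at the Supervised Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small CycleGAN risk does not imply that the learned generator is the correct translator. We determine how much side information closes this gap. Each sample carries one of $m$ class labels, the translator preserves labels, and no input is observed together with its output. In dimension $d$, the threshold is exactly $m=d+1$. If $m\le d$, no family of positive class densities with $C^1$ ratios determines the translator. If $m\ge d+1$, almost every such family determines every injective translator among all measurable maps. The threshold is also statistical. From $N$ unpaired samples in $d+1$ generic classes, a polynomial-time estimator recovers an $\alpha$-smooth translator in $L^1$ at the rate $N^{-\alpha/(2\alpha+d)}$, up to logarithms. This rate is minimax optimal and equals the rate of regression from noisy pairs. It holds for every $\alpha>1$, although the densities are unknown and may be discontinuous, and their ratios are only $C^2$. For recovery in the uniform norm at the supervised rate, the threshold is exactly $2d+1$.
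\end{abstract}

\section{Introduction}
Unpaired translation asks for a map between two data domains when no example of an input with its output is available. CycleGAN \cite{zhu} trains a forward generator $G$ and a backward generator $F$ to match the two distributions and to invert each other. Sun, Shen and Feng \cite{ssf} bound its excess risk by $O(N^{-\alpha/(2d+3)})$ when the transport maps have smoothness $\alpha\in(1,2)$; see also \cite{cd}. Such a bound says that the outputs have the right distribution. It does not say that an input is sent to the right output. If $T$ is the true translator and $U$ is any bijection preserving the source law, then $T\circ U$ and its inverse also have zero risk \cite{moriakov}.

A common remedy is to use labels that the translator should preserve, such as an attribute of a face or the condition of an experiment. Let $\mu_1,\dots,\mu_m$ be the class-conditional source laws, let $\nu_j=T_\#\mu_j$, and let $\mu,\nu$ be their averages. The risk becomes
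\begin{equation}\label{eq:risk}
\begin{aligned}
L(F,G)={}&\lambda\bigl(\BE_\mu|x-F(G(x))|+\BE_\nu|y-G(F(y))|\bigr)\\
&+\frac1m\sum_{j=1}^m\bigl[W_1(\mu_j,F_\#\nu_j)+W_1(\nu_j,G_\#\mu_j)\bigr],
\end{aligned}
\end{equation}
and $m=1$ is ordinary CycleGAN. We ask how many classes are needed for \eqref{eq:risk} to determine $T$, and how many samples are then needed to learn $T$.

Earlier work gives sufficient conditions for uniqueness. Shrestha and Fu \cite{sf} prove identifiability from class-wise matching under a diversity hypothesis on the conditional laws. Closest to our first question, Botvinick-Greenhouse and Yang \cite{by} prove generic uniqueness among diffeomorphisms through Whitney's embedding theorem, which calls for $m>2d+1$. Other approaches restrict the translator, through low complexity \cite{galanti} or through structural assumptions and an aligned pair \cite{single}. The fact that density ratios are invariant under invertible maps also underlies nonlinear independent component analysis \cite{hm,khemakhem}, where counts such as $d+1$ appear for exponential families. Label consistency is used as a training loss in \cite{hoffman}. To our knowledge, neither the exact generic threshold nor the minimax rate for recovering $T$ was known.

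We answer both questions. The difficulty at $m=d+1$ is that the $d$ density ratios need not separate points; on a closed manifold they never do. Even almost-everywhere embedding theorems \cite{bgs} require one more class. We obtain the missing coordinate from the Jacobian of the ratios, divided by the density. For estimation, matching two separately estimated classifiers gives a bound limited by their smoothness. We instead use local discriminators whose bias cancels between the two samples, in the spirit of residualization in semiparametric statistics \cite{robinson,dml}. A weighted stability estimate then controls the error across the set where the ratios are singular.

Section \ref{sec:pre} describes the model, and Section \ref{sec:err} contains the results:
\begin{itemize}
\item Section \ref{sec:id} shows that the identifiability threshold is $d+1$.
\item Sections \ref{sec:app} and \ref{sec:est} construct the estimator and bound its approximation and estimation errors.
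\item Section \ref{sec:up} combines these bounds into the rate $N^{-\alpha/(2\alpha+d)}$, up to logarithms.
\item Section \ref{sec:low} gives matching lower bounds and the second threshold $2d+1$.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

\paragraph{Families and posteriors} Let $d\ge2$. The source domain $X\subset\BR^n$ is either the cube $[0,1]^d$ or a smooth closed $d$-dimensional submanifold, meaning compact and without boundary. A \emph{family} consists of probability measures $\mu_1,\dots,\mu_m$ on $X$ whose Borel densities $p_j$ are bounded above and away from zero. Put
\[
\mu=\frac1m\sum_j\mu_j,\qquad r=\frac{(p_1,\dots,p_m)}{p_1+\dots+p_m},\qquad g=\Bigl(\log\frac{p_j}{p_m}\Bigr)_{j<m}.
\]
We call $r$ the \emph{posterior}; note that $\mu_j=mr_j\mu$. It is the composition of $g$ with a smooth embedding of $\BR^{m-1}$, so $r$ and $g$ have the same fibers, ranks and smoothness. The posterior may be smooth while the densities are discontinuous. We write
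\[
\sigma(x)=\min\{|Dr(x)u|: u\text{ a unit tangent vector at }x\}.
\]

\paragraph{Rigidity} A \emph{symmetry} is a Borel map $U:X\to X$ with $U_\#\mu_j=\mu_j$ for all $j$. The family is \emph{rigid} if every symmetry equals the identity almost everywhere. Let $T:X\to\BR^{d'}$ be any injective Borel map. If $L(F,G)=0$, then $T^{-1}\circ G$ and $F\circ T$ are symmetries. For a rigid family it follows that $G=T$ and $F=T^{-1}$ almost everywhere. Conversely, each invertible symmetry $U$ gives a zero $(U^{-1}\circ T^{-1},T\circ U)$ of $L$.

\paragraph{Generic families} For $a=(a_1,\dots,a_m)\in(\BR^n)^m$, the \emph{tilt} of a family by $a$ has densities proportional to $e^{\langle a_j,x\rangle}p_j(x)$. We use ``almost every tilt'', with respect to Lebesgue measure in $a$, as a notion of genericity in the manner of \cite{hsy}.

For $m\ge d+1$, a family is \emph{transversal} if $r\in C^2$ and, in local coordinates, $x\mapsto Dg(x)$ is everywhere transverse to each manifold of $(m-1)\times d$ matrices of fixed rank. This is the usual first-order genericity condition of singularity theory \cite{gg}. It allows $\sigma$ to vanish. A family is \emph{regular} if it is rigid and transversal.

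\paragraph{Assumptions on the translator and the data} In the statistical results, $X=[0,1]^d$. Fix $\alpha>1$, $k=\lceil\alpha\rceil-1$, $d'\ge d$ and an integer $B\ge1$. The ball $\CH^\alpha_B$ consists of maps whose derivatives of orders $0,\dots,k$ are bounded by $B$ and whose derivatives of order $k$ are $(\alpha-k)$-H\"older with constant $B$. The translator belongs to
\[
\CT=\bigl\{T\in\CH^\alpha_B(\BR^d;\BR^{d'}):\ R\circ T=\id\text{ on }X\text{ for some }R\in\CH^\alpha_B(\BR^{d'};\BR^d)\bigr\}.
\]
The target domain $T(X)$ is thus an unknown $d$-dimensional surface.

Let $P(\mathrm dx,j)=\mu_j(\mathrm dx)/m$. Draw $(X_i,J_i)$ and $(X_i',J_i')$, $1\le i\le N$, independently from $P$. We observe only
\[
(X_i,J_i)_{i\le N}\quad\text{and}\quad(Y_i,J_i')_{i\le N},\qquad Y_i=T(X_i').
\]
The family is unknown. Let $\hat P,\hat P',\hat P_Y$ be the empirical laws of $(X_i,J_i)$, $(X_i',J_i')$ and $(Y_i,J_i')$. Maps act on the first coordinate of a labeled point. On labeled points, $W_1$ uses the metric $|x-x'|+\mathbf 1_{j\ne j'}$.

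\paragraph{Notation} Write $e_1,\dots,e_m$ for the standard basis of $\BR^m$, and $Q(x,\rho)=\{y\in X:\|y-x\|_\infty\le\rho\}$. For $x\in X$ and $\rho\le1$, this is a box with sides between $\rho$ and $2\rho$. Constants $c,C,N_0$ may depend on $d,d',m,\alpha,B$ and the family, but not on $N$ or $T$. Set
\[
\frac1h=\Bigl\lceil\Bigl(\frac N{\log N}\Bigr)^{\frac1{2\alpha+d}}\Bigr\rceil,\qquad \eps=h^\alpha,\qquad b=\max\{h,\sqrt\eps\},\qquad \tau=\eps^{\frac1{\alpha+1}}.
\]
Since $\alpha>1$, we have $b/\tau\to0$ as $N\to\infty$.

\section{Error Analysis}\label{sec:err}
We study the translation error $|\hat G(x)-T(x)|+|\hat F(T(x))-x|$. Besides approximation and estimation, it has a third source: ambiguity that remains when the distributions are known exactly. We begin with that source. Proofs not given here are in the appendix.

\subsection{Identifiability}\label{sec:id}

\begin{theorem}\label{thm:id}
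\begin{enumerate}
\item[(a)] Let $m\le d$. Every family with $C^1$ posterior has a symmetry that is an involution and moves a set of positive measure. If the densities are $C^\infty$, there is also a nontrivial smooth flow of symmetries in each of these cases: $m<d$; $m=d$ and $X$ is closed; $m=d$, $X$ is the cube, and $r$ lies in a certain nonempty $C^1$-open set.
\item[(b)] Let $m\ge d+1$. For every family with $C^1$ posterior, almost every tilt is rigid. If the posterior is $C^\infty$, almost every tilt is regular.
\item[(c)] Let $m\ge d+1$, let $X$ be closed, and let $2\le l\le\infty$. For an open dense set of families with $C^l$ densities, the identity is the only continuous symmetry.
\end{enumerate}
\end{theorem}

The exceptional families in (b) and (c) do not depend on $T$. On closed manifolds, (a) and (c) show that $d+1$ is also the exact threshold for uniqueness among diffeomorphisms.

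Rates require a bound on the set where the posterior is nearly singular.

\begin{lemma}\label{lem:thin}
For a transversal family on the cube, all $x\in X$, $t>0$ and $0<\rho\le1$,
\[
\bigl|\{y\in Q(x,\rho):\sigma(y)\le t\}\bigr|\le C(t/\rho)^{m-d}\rho^d .
\]
If $m\ge2d+1$, then $\sigma\ge c$ on $X$. The same constants work for all posteriors in a $C^2$-neighborhood of $r$.
\end{lemma}

\subsection{Approximation Error}\label{sec:app}
We use generator classes described by linear inequalities, following Whitney's construction \cite{whitney}. Let $\psi_y=\psi((\cdot-y)/h)$, $y\in h\BZ^{d'}$, be a $C^{k+1}$ partition of unity with $\psi$ supported in $(-1,1)^{d'}$. The backward class $\CF_h$ consists of the maps $\sum_y\psi_y\pi_y$ on $[-2B,2B]^{d'}$. Here $y$ runs over the grid points of that cube, and the $\pi_y$ are $\BR^d$-valued polynomials of degree at most $k$ such that
\begin{equation}\label{eq:jets}
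\|\partial^\beta\pi_y(y)\|_\infty\le B',\qquad \|\partial^\beta(\pi_y-\pi_{y'})(y)\|_\infty\le B'|y-y'|^{\alpha-|\beta|}
\end{equation}
for all $y,y'$ and $|\beta|\le k$. We call the entries of $\partial^\beta\pi_y(y)$ the coefficients. The forward class $\CG_h$ is defined with $d$ and $d'$ exchanged.

\begin{lemma}\label{lem:app}
For every $B_1$ there is $B'$, independent of $h$, with the following properties. Every map in $\CH^\alpha_{B_1}$ is within $Ch^\alpha$, uniformly on the cube, of a member of the class whose coefficients are multiples of $h^\alpha$. Every member of the class lies in $\CH^\alpha_C$ on the cube.
\end{lemma}

For $\CF_h$ we take $B_1=B$. For $\CG_h$ we take a constant $B_1(d,d',\alpha,B)$ specified in the proof of Theorem \ref{thm:up}.

We will repeatedly use two inequalities. For $v\in\CH^\alpha_{C_0}(X)$, $x\in X$, $\rho\le1$ and $\theta\ge1$,
\begin{align}
\rho\sup_{Q(x,\rho)}|Dv|&\le C\Bigl(\sup_{Q(x,\rho)}|v|+\rho^\alpha\Bigr),\label{eq:I1}\\
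\sup_{Q(x,\theta\rho)}|v|&\le C_\theta\Bigl(\sup_{Q(x,\rho)}|v|+\rho^\alpha\Bigr).\label{eq:I2}
\end{align}
Both follow by subtracting the Taylor polynomial at $x$, rescaling, and using equivalence of norms on polynomials of degree at most $k$. By \eqref{eq:I1}, $\Lip(v)\le1/2$ whenever $\|v\|_\infty$ is small enough.

\subsection{Estimation Error}\label{sec:est}
For $z\in h\BZ^d\cap[-1,2]^d$, let $\phi_z(x)=(1-\|x-z\|_\infty/h)_+$, and let $\bar z$ be the point of $X$ nearest to $z$. Let $\ell_z:\BR^d\to\BR^m$ be an affine least squares fit of $e_{J_i}$ to $X_i$, using the source points in $Q(\bar z,b)$. Our discriminators are the functions $\phi_z(x)(e_j-\ell_z(x))$. For a current generator $F$ and a candidate $F'$, put
\[
\hat\Delta_z(F';F)=\frac1{Nh^d}\sum_{i=1}^N\Bigl[\phi_z(F(Y_i))\bigl(e_{J_i'}-\ell_z(F'(Y_i))\bigr)-\phi_z(X_i)\bigl(e_{J_i}-\ell_z(X_i)\bigr)\Bigr].
\]
This is affine in $F'$. The estimator has three stages, with ties broken by a fixed measurable rule.
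\begin{enumerate}
\item \emph{Coarse matching.} Let $1/h_0=\lceil\log\log N\rceil$. Let $\CF^0$ consist of the members of $\CF_{h_0}$ whose coefficients are multiples of $h_0^\alpha$. Choose $F_0\in\CF^0$ minimizing $W_1(\hat P,F_\#\hat P_Y)$.
\item \emph{Local adversarial refinement.} For $l=0,\dots,\lceil\log_2N\rceil$, choose $F_{l+1}\in\CF_h$ minimizing $\max_z\|\hat\Delta_z(\,\cdot\,;F_l)\|_\infty$. Call the last iterate $\hat F$.
\item \emph{Cycle consistency.} Choose $\hat G\in\CG_h$ minimizing $\max_i\|Y_i-G(\hat F(Y_i))\|_\infty$.
\end{enumerate}
We have $|\CF^0|\le(Ch_0^{-\alpha})^{Ch_0^{-d'}}\le N$ for $N\ge N_0$. Apart from the least squares fits, the estimator therefore solves at most $N$ assignment problems and $O(\log N)$ linear programs. All have size polynomial in $N$ for fixed $d,d',m,\alpha,B$.

Let $\Delta_z$ be obtained from $\hat\Delta_z$ by replacing $\hat P$ and $\hat P'$ by $P$, with $\ell_z$ held fixed. The conditional mean of $e_J$ given $x$ is $r(x)$. With $U=F\circ T$ and $v=F'\circ T-\id$, we obtain
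\begin{equation}\label{eq:dec}
h^d\Delta_z(F';F)=-D\ell_z\int(\phi_z\circ U)\,v\dd\mu+\int(\phi_z\circ U-\phi_z)(r-\ell_z)\dd\mu .
\end{equation}
The first term is a local average of the candidate's error. The second is a product of the current generator's error and the classifier's error. This product form is why two derivatives of $r$ suffice for every $\alpha$.

\begin{lemma}\label{lem:stat}
Let $r\in C^2$ and $N\ge N_0$. With probability at least $1-1/N$:
\begin{enumerate}
\item[(i)] every cell of the $h$-grid of $X$ contains some $X_i'$, and $W_1(\hat P,P)+W_1(\hat P',P)\le Ch$;
\item[(ii)] for all $z$ and all $x\in X$,
\[
|r(x)-\ell_z(x)|\le C(b+|x-z|)^2,\qquad |Dr(x)-D\ell_z|\le C(b+|x-z|);
\]
\item[(iii)] $|\hat\Delta_z(F';F)-\Delta_z(F';F)|\le C\eps$ for all $z$, all $F'\in\CF_h$, and all $F\in\CF_h\cup\CF^0$ with $\Lip(F\circ T-\id)\le1/2$ on $X$.
\end{enumerate}
\end{lemma}

The discriminators lose information where $\sigma$ is small. The next lemma recovers it from nearby points.

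\begin{lemma}[Weighted stability]\label{lem:stab}
Fix a transversal family on the cube and $C_0\ge1$. There are $c,C>0$ with the following property. Let $0<t\le c$, $0\le s\le ct$, $h^\alpha\le t^{\alpha+1}$ and $v\in\CH^\alpha_{C_0}(X;\BR^d)$. Suppose that for each $x\in X$, the average $\bar v_x$ of $v$ under some probability measure on $Q(x,C_0h)$ satisfies
\[
\sigma(x)|\bar v_x|\le C_0\bigl(t^{\alpha+1}+s\|v\|_\infty\bigr).
\]
Then $|v(x)|\le Ct^{\alpha+1}/(\sigma(x)+t)$ for all $x\in X$.
\end{lemma}

Together with \eqref{eq:dec}, these lemmas control one refinement step.

\begin{prop}\label{prop:step}
For a transversal family there is $\delta_*>0$ such that the following holds for $N\ge N_0$, on the event of Lemma \ref{lem:stat}. If $\delta=\|F_l\circ T-\id\|_{L^\infty(X)}\le\delta_*$ and $\eta=\eps+h\delta+\delta^2$, then
\[
|F_{l+1}(T(x))-x|\le\frac{C\eta}{\sigma(x)+\eta^{1/(\alpha+1)}}\qquad\text{for all }x\in X.
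\]
\end{prop}

\subsection{Upper Bound of Translation Error}\label{sec:up}

\begin{theorem}\label{thm:up}
Let $m\ge d+1$ and let the family be regular. For every $T\in\CT$ and $N\ge N_0$, with probability at least $1-1/N$,
\begin{equation}\label{eq:main}
|\hat G(x)-T(x)|+|\hat F(T(x))-x|\le\frac{C\eps}{\sigma(x)+\tau}\qquad\text{for all }x\in X.
\end{equation}
In particular, the $L^q(X)$ norm of the left side is at most
\[
C\Bigl(\frac{\log N}{N}\Bigr)^{\frac{\alpha}{2\alpha+d}}\times
\begin{cases}
(\log N)^{1/q},& q=m-d,\\
1,&1\le q<m-d,\\
1,&q=\infty\text{ and }m\ge2d+1.
\end{cases}
\]
The same constants work for all families with the same density bounds whose densities are sufficiently close in $L^1$ and whose posteriors are sufficiently close in $C^2$.
\end{theorem}

\begin{proof}
Work on the event of Lemma \ref{lem:stat}. Put $U_l=F_l\circ T$ and $\delta_l=\|U_l-\id\|_{L^\infty(X)}$. By Lemma \ref{lem:app}, all $U_l$ lie in a fixed ball $\CH^\alpha_C(X)$.

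\emph{Refinement.} Suppose $\delta_l\le\delta_*$, and put $t=\eta^{1/(\alpha+1)}$ in Proposition \ref{prop:step}. Since $t\ge\tau$ and $t\ge\delta_l^{2/(\alpha+1)}$,
\[
\delta_{l+1}\le\frac{C\eta}t\le C\tau^\alpha+C\Bigl(\frac h\tau+\delta_l^{\frac{\alpha-1}{\alpha+1}}\Bigr)\delta_l\le C\tau^\alpha+\frac{\delta_l}2,
\]
after decreasing $\delta_*$ and increasing $N_0$. Thus, if $\delta_0\le\delta_*$, every iterate satisfies $\delta_l\le\delta_*$, and $\delta_l\le C\tau^\alpha$ at $l=\lceil\log_2N\rceil$. At that step,
\[
\eps\le\eta\le\eps+Ch\tau^\alpha+C\tau^{2\alpha}\le C\eps .
\]
Proposition \ref{prop:step} then gives the bound on $\hat F$ in \eqref{eq:main}.

\emph{Initialization.} There is $\omega>0$ such that every $U\in\CH^\alpha_C(X)$ with $W_1(P,U_\#P)\le\omega$ satisfies $\|U-\id\|_\infty\le\delta_*$. Otherwise the Arzel\`a--Ascoli theorem would give a continuous symmetry other than the identity. By Lemma \ref{lem:stat}(i), the first-stage objective at $F$ is within $Ch$ of $W_1(P,(F\circ T)_\#P)$. By Lemma \ref{lem:app}, $\CF^0$ contains a map within $Ch_0^\alpha$ of the left inverse $R$. Hence $W_1(P,(U_0)_\#P)\le C(h+h_0^\alpha)\le\omega/2$ for $N\ge N_0$, and $\delta_0\le\delta_*$.

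\emph{Forward generator.} Let $v=\hat F\circ T-\id$ on $X$. By higher-order reflection in the faces and a cutoff, extend $v$ to a map in $\CH^\alpha_C(\BR^d)$ with uniform norm at most $C\tau^\alpha$. For $N\ge N_0$ the extension is $1/2$-Lipschitz. Then $U=\id+v$ is a diffeomorphism of $\BR^d$, and $T\circ U^{-1}\in\CH^\alpha_{B_1}$ with $B_1$ depending only on $d,d',\alpha,B$. This fixes the constant in $\CG_h$.

The map $T\circ U^{-1}$ sends $\hat F(Y_i)$ to $Y_i$. By Lemma \ref{lem:app}, the third-stage minimum is at most $C\eps$. So $w=\hat G\circ U-T\in\CH^\alpha_C(X)$ satisfies $|w(X_i')|\le C\eps$ for all $i$. Use Lemma \ref{lem:stat}(i), and then \eqref{eq:I1} with $\rho$ a large multiple of $h$:
\[
\|w\|_\infty\le C\eps+Ch\|Dw\|_\infty\le C\eps+\tfrac12\|w\|_\infty .
\]
Therefore $|\hat G(x)-T(x)|\le\Lip(\hat G)|v(x)|+C\eps$. Since $\sigma$ is bounded, \eqref{eq:main} follows.

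\emph{Norms and uniformity.} Lemma \ref{lem:thin} with $\rho=1$ gives $|\{\sigma\le t\}|\le Ct^{m-d}$. Hence $\int(\sigma+\tau)^{-q}$ is bounded for $q<m-d$ and is $O(\log N)$ for $q=m-d$. If $m\ge2d+1$, then $\sigma\ge c$.

The constants in the lemmas and in Proposition \ref{prop:step} are uniform over nearby families. Rigidity was used only to find $\omega$. For a nearby law $\tilde P$,
\[
W_1(P,U_\#P)\le W_1(\tilde P,U_\#\tilde P)+CW_1(P,\tilde P),
\]
so the same $\omega$ works.
\end{proof}

Both generators are uniformly Lipschitz. Piecewise linear interpolation with mesh $\eps$ therefore turns them into ReLU networks of polynomial size that satisfy the same bounds.

\subsection{Lower Bound of Translation Error}\label{sec:low}
For a fixed family, let $\mathcal R_q=\inf_{\hat G}\sup_{T\in\CT}\BE\|\hat G-T\|_{L^q(X)}$. The infimum is over all estimators, including those that know the family.

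\begin{theorem}\label{thm:low}
Let $B\ge B_0(d,d',\alpha)$. For every $m$, every family with $C^\infty$ densities and all $N\ge N_0$,
\[
\mathcal R_1\ge cN^{-\frac\alpha{2\alpha+d}},\qquad \mathcal R_\infty\ge c\Bigl(\frac{\log N}N\Bigr)^{\frac\alpha{2\alpha+d}}.
\]
If $\sigma$ vanishes at an interior point, then
\[
\mathcal R_\infty\ge cN^{-\frac{\alpha}{2\alpha+d+1/2}}.
\]
For $d+1\le m\le2d$, such a point exists for a nonempty $C^2$-open set of posteriors.
\end{theorem}

\section{Conclusion and Discussion}
Unpaired translation with labels has two thresholds. With at most $d$ classes, no family with $C^1$ posterior is rigid. With $d+1$ generic classes, the translator is determined and can be learned in $L^1$ at the optimal rate, up to logarithms. Further classes do not improve the exponent. With $2d+1$ generic classes, the minimax uniform error is exactly of order $(\log N/N)^{\alpha/(2\alpha+d)}$. With fewer, it is polynomially larger on an open set of families.

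These are Stone's rates for regression from noisy pairs \cite{stone}. In this sense, a label of $\lceil\log_2(d+1)\rceil$ bits can replace the pairing. The $L^1$ translation error also bounds the risk \eqref{eq:risk}. For $\alpha\in(1,2)$, its exponent $\alpha/(2\alpha+d)$ exceeds the exponent $\alpha/(2d+3)$ of \cite{ssf}, although that work uses no labels and analyzes a different estimator. Optimal transport maps admit the faster rate $N^{-\alpha/(2\alpha-2+d)}$, up to logarithms \cite{hr}. The assumption that the map is a gradient excludes the measure-preserving perturbations behind Theorem \ref{thm:low}.

The results have limits. The classes must overlap, because a deterministic label says nothing about position within its class. The rates are proved for a cubical source and for our estimator, not for gradient training of CycleGAN. The sample size $N_0$ comes from compactness and is not explicit. The optimal logarithmic factors for finite $q$ remain open, as does the exact uniform rate when $\sigma$ vanishes.

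\begin{appendices}
\section{Proof}

\subsection{Proof for identifiability analysis}

\paragraph{Symmetries preserve the posterior} A map $U$ is a symmetry if and only if
\begin{equation}\label{eq:suff}
U_\#\mu=\mu\quad\text{and}\quad r\circ U=r\ \text{ almost everywhere}.
\end{equation}
This is a form of the sufficiency of likelihood ratios \cite{blackwell}. Condition \eqref{eq:suff} implies that $U$ preserves $\mu_j=mr_j\mu$. Conversely, a symmetry preserves $\mu$, so $\int|r\circ U|^2\dd\mu=\int|r|^2\dd\mu$. Also,
\[
\int\langle r\circ U,r\rangle\dd\mu=\frac1m\sum_j\int r_j\circ U\dd\mu_j=\int|r|^2\dd\mu .
\]
Hence $\int|r\circ U-r|^2\dd\mu=0$.

\paragraph{Coordinates at a singular point} Let the family be transversal. On the cube, first extend $g$ to a neighborhood by a bounded $C^2$ extension operator. Suppose $Dg(x_0)$ has a kernel of dimension $\kappa\ge1$. After permuting rows and columns, its leading $(d-\kappa)\times(d-\kappa)$ block is invertible near $x_0$. Let $S(x)$ be the Schur complement of this block, a matrix of size $(m-1-d+\kappa)\times\kappa$. Then $S(x_0)=0$. Block elimination shows that, near $x_0$, $\sigma$ is comparable to the least singular value of $S$.

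The matrices of rank $d-\kappa$ are locally defined by the vanishing of the Schur complement. Transversality therefore says that $S$ is a submersion at $x_0$. Its entries can be completed to $C^1$ coordinates $(S,u)$, which we call a \emph{Schur chart}. A small $C^2$ change of $g$ is a small $C^1$ change of this chart. By the inverse function theorem, the chart persists with uniform size and uniform bi-Lipschitz constants. Finitely many Schur charts cover $\{\sigma=0\}$, and $\sigma$ is bounded below outside them. In particular, transversality is $C^2$-open and $\{\sigma=0\}$ is a null set.

\paragraph{Proof of Lemma \ref{lem:thin}} If the least singular value of $S$ is at most $Ct$, some column lies within $C\sqrt\kappa\,t$ of the span of the others. That span has codimension at least $m-d$. In a Schur chart, the image of $Q(x,\rho)$ lies in a box of side $C\rho$. By Fubini's theorem, the condition holds on a fraction at most $C(t/\rho)^{m-d}$ of this box. Sum over the charts. Points outside the charts contribute only when $t\ge c$, and then the bound is trivial.

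Finally, $S$ has at least $m-d$ entries. It cannot be a submersion if $m-d>d$, so in that case $\sigma$ has no zero.\qed

\paragraph{Proof of Theorem \ref{thm:id}(a)} The rank of $Dg$ is at most $m-1<d$. Choose an interior point at which it is largest. The constant rank theorem gives $C^1$ coordinates $(w,t)\in(0,1)^{d-1}\times(0,1)$ nearby in which $r$ does not depend on $t$. Let $H(w,\cdot)$ be the conditional distribution function of $t$ given $w$, for $\mu$ restricted to this chart. It is continuous and strictly increasing. Define $U(w,t)=(w,t')$ by $H(w,t')=1-H(w,t)$, and let $U=\id$ elsewhere. This Borel involution satisfies \eqref{eq:suff} and moves almost every point of the chart.

Now let the densities be smooth, and write $p$ for the density of $\mu$ in the coordinates being used. By \eqref{eq:suff}, it suffices to find a nonzero smooth vector field $u$, compactly supported in the interior, with $\operatorname{div}(pu)=0$ and $Dr\,u=0$. Suppose first that the largest rank is at most $d-2$, as it is when $m<d$. There is then a chart in which $r$ is independent of the first two coordinates. Take $u=p^{-1}(\partial_2\chi,-\partial_1\chi,0,\dots,0)$ for a bump function $\chi$.

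Otherwise $m=d$ and $g$ is a submersion somewhere. Suppose a fiber has a component that is a circle of interior points of rank $d-1$. A neighborhood of this circle has coordinates $(w,\theta)$ in a ball times a circle, with $g=w$. Take $u=\chi(w)p^{-1}\partial_\theta$.

If $X$ is closed, such a circle exists. Indeed, $g(X)$ has interior, so it contains a regular value by Sard's theorem, and that fiber is a closed one-dimensional manifold. On the cube with center $x_0$, the map $(|x-x_0|^2,x_3,\dots,x_d)$ has such a circle, which persists under small $C^1$ perturbations. Up to additive constants, every map $g$ comes from a family: take $p_j\propto e^{g_j}$ and $p_m$ constant.\qed

\paragraph{Proof of Theorem \ref{thm:id}(b)} A family is rigid if a subfamily is, so for rigidity we may assume $m=d+1$. Let $A$ be the matrix with rows $a_j-a_m$, and use $(A,a_m)$ as the tilt parameters. Up to an additive constant, the tilted log-ratio map is $g_A(x)=g(x)+Ax$.

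For each $x$, the absolute Jacobian $\Jac g_A(x)$ is positive for almost every $A$. By Fubini's theorem, for almost every $A$ it is positive almost everywhere. Fix such an $A$. The map $g_A$ sends null sets to null sets. By the area formula, almost every fiber $g_A^{-1}(z)$ is finite and consists of interior points with positive Jacobian. Moreover, the last tilted measure $\mu_m^a$ satisfies
\begin{equation}\label{eq:area}
\int f\dd\mu^a_m=c_a\int_{\BR^d}\sum_{x\in g_A^{-1}(z)}f(x)w(x)\dd z,\qquad w(x)=\frac{e^{\langle a_m,x\rangle}p_m(x)}{\Jac g_A(x)},
\end{equation}
where $c_a$ is a normalizing constant.

The fibers do not depend on $a_m$. For two distinct points of a fiber, the equality $w(x)=w(x')$ confines $a_m$ to a hyperplane. By Fubini's theorem, for almost every $a_m$ the weights are pairwise distinct on almost every fiber. The sets involved are measurable, since countably many local inverses of $g_A$ describe these fibers.

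Let $U$ be a symmetry of the tilted family. By \eqref{eq:suff}, $g_A\circ U=g_A$ outside a null set, so $U$ maps almost every fiber into itself. For every open set $O$ and bounded Borel $\varphi$,
\[
\int\mathbf 1_O(U(x))\,\varphi(g_A(x))\dd\mu_m^a=\int\mathbf 1_O(x)\,\varphi(g_A(x))\dd\mu_m^a .
\]
Apply \eqref{eq:area} and let $O$ run over a countable base closed under finite intersections. On almost every fiber, $U$ then preserves the measure $\sum_xw(x)\delta_x$. The weights are positive, so $U$ maps this finite fiber onto itself. It is therefore a permutation that preserves the weights. When they are distinct, it is the identity. By \eqref{eq:area}, $U=\id$ almost everywhere.

For the second assertion, let $m\ge d+1$ and $g\in C^\infty$. In a local parametrization $\iota$ of $X$, the smooth map $(x,A)\mapsto Dg(x)+A\,D\iota(x)$ is a submersion onto the $(m-1)\times d$ matrices. The parametric transversality theorem \cite{gg} says that almost every slice of a smooth submersion is transverse to a given submanifold. Apply it to each manifold of matrices of fixed rank.\qed

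\paragraph{Proof of Theorem \ref{thm:id}(c)} Again we may assume $m=d+1$. Put $\Phi=(g,\Jac g/p_m)$. Call $x$ \emph{distinguished} if $\sigma(x)>0$ and $\Phi^{-1}(\Phi(x))=\{x\}$. By the proof of (b), every family can be approximated by a smooth transversal family in which almost every point is distinguished. Fix such a family. We show that the conclusion holds on a $C^2$-neighborhood of it.

First, there is $\rho_0>0$ such that, for every nearby family, each component of $\{\sigma>0\}$ contains a ball of radius $\rho_0$. A point with small positive $\sigma$ lies well inside a Schur chart, in which $S$ is square and invertible. Write $S=OH$ with $O$ orthogonal and $H$ positive definite. Follow the path $(S+\theta O,u)$ for $0\le\theta\le\theta_0$, where $\theta_0>0$ is fixed and small. The least singular value of $S+\theta O$ exceeds $\theta$. So the path stays in $\{\sigma>0\}$ and ends where $\sigma\ge c\theta_0$. Since $\sigma$ is uniformly Lipschitz, the claim follows.

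Choose a finite set of distinguished points that meets every ball of radius $\rho_0$. These points remain distinguished for all sufficiently close families. Indeed, $g$ stays injective on a fixed neighborhood of each such point $x$, and $|\Phi-\Phi(x)|$ stays bounded below outside that neighborhood.

Let $U$ be a continuous symmetry of one of these families. As shown in (b), $U$ preserves fibers and weights almost everywhere. By continuity, $\Phi\circ U=\Phi$ everywhere. Hence $U$ has a fixed point in each component of $\{\sigma>0\}$. Its fixed set is closed, and is open in $\{\sigma>0\}$ because $g$ is locally injective there. So $U=\id$ on this dense set, and hence on $X$.\qed

\subsection{Proof for approximation error analysis}

\paragraph{Proof of Lemma \ref{lem:app}} Given $f\in\CH^\alpha_{B_1}$, let $\pi_y$ be its Taylor polynomial at $y$, with coefficients rounded to multiples of $h^\alpha$. Before rounding, Taylor's theorem gives \eqref{eq:jets}. For $y\ne y'$, rounding contributes at most $Ch^\alpha\le C|y-y'|^{\alpha-|\beta|}$. Thus \eqref{eq:jets} holds for a suitable $B'$. On the support of $\psi_y$ we have $|f-\pi_y|\le Ch^\alpha$, which proves the first claim.

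Conversely, let $F=\sum_y\psi_y\pi_y$ satisfy \eqref{eq:jets}. Within distance $Ch$ of a grid point $y_0$, we have $F-\pi_{y_0}=\sum_y\psi_y(\pi_y-\pi_{y_0})$. Its derivatives of order $j\le k+1$ are $O(h^{\alpha-j})$ there. This bounds the derivatives of $F$ through order $k$. The case $j=k+1$ gives the H\"older condition for points at distance at most $h$. For points farther apart, use the case $j=k$ together with \eqref{eq:jets} for $|\beta|=k$.\qed

\subsection{Proof for estimation error analysis}

\paragraph{Proof of Lemma \ref{lem:stat}} Consider at most $N^C$ fixed functions $f(x,j)$, each bounded by $C$ and supported on a set of $P$-measure at most $C\rho^d$, where $\rho\ge h$. Recall that $\log N/N\le C\eps^2h^d$. Bernstein's inequality and a union bound show that, with probability at least $1-N^{-2}$, all of them satisfy
\begin{equation}\label{eq:bern}
\Bigl|\int f\dd(\hat P-P)\Bigr|+\Bigl|\int f\dd(\hat P'-P)\Bigr|\le C\Bigl(\sqrt{\frac{\rho^d\log N}N}+\frac{\log N}N\Bigr)\le C\eps\rho^d .
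\end{equation}

For (i), apply this with $\rho=h$ to the indicator of each cell and label. Each has mass at least $ch^d$, so it is occupied. Matching mass within cells costs at most $Ch$, and the total unmatched mass is at most $C\eps$.

For (ii), let $\ell_z^*$ be the first-order Taylor polynomial of $r$ at $\bar z$, and let $\xi(x)=(1,(x-\bar z)/b)\mathbf 1_{Q(\bar z,b)}(x)$. The density bounds and $r\in C^2$ give
\[
b^{-d}\int\xi\xi^\top\dd P\succeq cI,\qquad b^{-d}\Bigl|\int\xi\,(e_j-\ell_z^*)^\top\dd P\Bigr|\le Cb^2 .
\]
By \eqref{eq:bern} with $\rho=b$, and since $\eps\le b^2$, the same bounds hold for $\hat P$. The normal equations show that the coefficients of $\ell_z-\ell_z^*$ in the basis $(1,(x-\bar z)/b)$ are $O(b^2)$. Now use Taylor's theorem and $|x-\bar z|\le|x-z|$.

For (iii), write $U=F\circ T$ and $U'=F'\circ T$. By (ii), the coefficients of $\ell_z$ are bounded. It therefore suffices to prove \eqref{eq:bern} with $\rho=h$ uniformly for the coordinates of
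\[
\phi_z(U(x))\,e_j,\qquad \phi_z(U(x))\,U'(x),\qquad \phi_z(x)\,e_j,\qquad\phi_z(x)\,x .
\]
These classes do not depend on the data. Since $\Lip(U-\id)\le1/2$, each function is supported in a box $Q(x_1,Ch)$ centered at a grid point. On the image of that box under $T$, a member of $\CF_h$ depends on a bounded number of bounded coefficients. The displayed functions are $(C/h)$-Lipschitz in these coefficients. There are polynomially many choices of $z$, $x_1$ and $F\in\CF^0$. Hence the classes contain a uniform $N^{-2}$-net of size $N^C$. Apply \eqref{eq:bern} to this net, noting that $N^{-2}\le C\eps h^d$.\qed

\paragraph{Proof of Lemma \ref{lem:stab}} Let $K=\max_X(\sigma+t)|v|$, so that $\|v\|_\infty\le K/t$. Since $\sigma$ is Lipschitz, there is $c_1\in(0,1]$ such that $|\sigma-\sigma(x)|\le t/2$ on $Q(x,c_1t)$. On this box, $|v|\le2K/(\sigma(x)+t)$.

Let $M\ge C_0$ be a constant to be chosen. Below, $C$ is independent of $M$ and of the constant $c$ in the statement. Since $h\le t^{1+1/\alpha}$, we have $Mh\le c_1t$ once $c$ is small in terms of $M$. By \eqref{eq:I1} with $\rho=Mh$,
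\[
|v(x)-\bar v_x|\le Ch\sup_{Q(x,Mh)}|Dv|\le\frac CM\Bigl(\frac{K}{\sigma(x)+t}+(Mh)^\alpha\Bigr).
\]
Multiply by the bounded function $\sigma$ and use the hypothesis. For every $x\in X$,
\begin{equation}\label{eq:theta}
\sigma(x)|v(x)|\le\Theta:=C(M^{-1}+c)K+CM^\alpha t^{\alpha+1}.
\end{equation}

It remains to bound $t|v(x)|$. Apply Lemma \ref{lem:thin} with $\rho=C_1t$, where $C_1$ is a large fixed constant and $C_1c\le1$. The set $\{\sigma\le2t\}$ cannot fill $Q(x,C_1t)$, so this box contains a point $x_1$ with $\sigma(x_1)>2t$. On $Q(x_1,c_1t)$ we have $\sigma\ge t$, and so $t|v|\le\Theta$ by \eqref{eq:theta}. Inequality \eqref{eq:I2} at $x_1$ now gives
\[
t|v(x)|\le C(\Theta+t^{\alpha+1}).
\]
Adding \eqref{eq:theta} and maximizing over $x$, we get $K\le C(M^{-1}+c)K+CM^\alpha t^{\alpha+1}$. Choose $M$ large and then $c$ small to absorb the first term.\qed

\paragraph{Proof of Proposition \ref{prop:step}} Let $U=F_l\circ T$. If $\delta_*$ is small, \eqref{eq:I1} gives $\Lip(U-\id)\le1/2$. The supports of $\phi_z\circ U$ and $\phi_z$ then have measure at most $Ch^d$, and lie within $C(h+\delta)$ of $z$. Also, $|\phi_z\circ U-\phi_z|\le\min\{1,\delta/h\}$. By Lemma \ref{lem:stat}(ii) and $b^2\le h^2+\eps$, the last integral in \eqref{eq:dec} has norm at most
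\[
Ch^d\min\{1,\delta/h\}\,(h^2+\eps+\delta^2)\le Ch^d\eta .
\]
With Lemma \ref{lem:stat}(iii), this gives, for all $z$ and all $F'\in\CF_h$,
\begin{equation}\label{eq:lin}
\Bigl|\hat\Delta_z(F';F_l)+h^{-d}D\ell_z\int(\phi_z\circ U)(F'\circ T-\id)\dd\mu\Bigr|\le C\eta .
\end{equation}
By Lemma \ref{lem:app}, some $F'\in\CF_h$ has $\|F'\circ T-\id\|_\infty\le C\eps$. So the minimum defining $F_{l+1}$ is at most $C\eta$. For $v=F_{l+1}\circ T-\id$, \eqref{eq:lin} now yields
\[
\Bigl|h^{-d}D\ell_z\int(\phi_z\circ U)\,v\dd\mu\Bigr|\le C\eta\qquad\text{for all }z.
\]

Given $x\in X$, choose $z$ with $\|z-U(x)\|_\infty\le h/2$. The measure $(\phi_z\circ U)\mu$ is supported in $Q(x,Ch)$. Its mass is at least $ch^d$, because $\phi_z\circ U\ge1/4$ on $Q(x,ch)$. Let $\bar v_x$ be the average of $v$ under this measure. Then $|D\ell_z\bar v_x|\le C\eta$, and Lemma \ref{lem:stat}(ii) gives
\[
\sigma(x)|\bar v_x|\le|Dr(x)\bar v_x|\le C\eta+C(b+\delta)\|v\|_\infty .
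\]
Apply Lemma \ref{lem:stab} with $t=\eta^{1/(\alpha+1)}$ and $s=b+\delta$. Its hypotheses hold for small $\delta_*$ and large $N$, since $v\in\CH^\alpha_C(X)$, $h^\alpha\le\eta$, and $s/t\le b/\tau+\delta^{(\alpha-1)/(\alpha+1)}$.\qed

\subsection{Proof for the lower bound}

\paragraph{Proof of Theorem \ref{thm:low}} In this proof $h$ is a free small parameter. Let $T_0$ be a smooth compactly supported extension of $x\mapsto(x,0)$ from $X$. We use translators $T_0\circ U$, where $U$ is a $\mu$-preserving diffeomorphism supported in the interior of $X$. For $B\ge B_0$, these belong to $\CT$ when $U^{\pm1}-\id$ have small $\CH^\alpha$ norm.

The law $U_\#P$ has marginal $\mu$ and posterior $r\circ U^{-1}$. The coordinates of $r$ are bounded below, and the source sample does not depend on $U$. Hence the Kullback--Leibler divergence between the laws of the data under $U$ and $U'$ is at most
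\begin{equation}\label{eq:kl}
CN\int|r\circ U^{-1}-r\circ U'^{-1}|^2\dd\mu .
\end{equation}

Let $p$ be the density of $\mu$. Fix a smooth $\chi$ supported in the unit ball with $\partial_2\chi(0)=1$. For a small constant $\gamma>0$ and an interior point $x_0$, put
\[
\zeta(x)=\gamma h^{\alpha+1}\chi\bigl((x-x_0)/h\bigr),\qquad u=p^{-1}(\partial_2\zeta,-\partial_1\zeta,0,\dots,0).
\]
Since $\operatorname{div}(pu)=0$, the time-one map $U$ of $u$ preserves $\mu$. Every derivative of the rescaled field $h^{-1}u(x_0+h\,\cdot)$ is $O(\gamma h^{\alpha-1})$. By Gronwall's inequality, the derivatives of $U^{\pm1}-\id$ of order $j\le k+1$ are $O(\gamma h^{\alpha-j})$. Thus $U^{\pm1}-\id\in\CH^\alpha_{C\gamma}$. The same holds for any composition of such maps with disjoint supports. Moreover, $|U(x)-x|\ge c\gamma h^\alpha$ for $|x-x_0|\le ch$.

Place these perturbations in $M\asymp h^{-d}$ disjoint balls. Switching one of them on changes the translator by at least $c\gamma h^{\alpha+d}$ in $L^1$, and \eqref{eq:kl} is at most $CN\gamma^2h^{2\alpha+d}$. With $h=N^{-1/(2\alpha+d)}$, Assouad's lemma \cite[Chapter 2]{tsybakov} gives $\mathcal R_1\ge cMh^{\alpha+d}\ge ch^\alpha$.

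Next take $h=(\log N/N)^{1/(2\alpha+d)}$, and use the $M$ hypotheses with one active ball. They are $c\gamma h^\alpha$-separated in $L^\infty$, and their divergences are at most $C\gamma^2\log M$. For small $\gamma$, Fano's inequality gives $\mathcal R_\infty\ge ch^\alpha$.

Now suppose $\sigma(x_0)=0$. Choose orthonormal coordinates centered at $x_0$ with $\partial_1r(0)=0$, and use
\[
\zeta(x)=\gamma h^{\alpha+1}\chi\bigl(x_1/\sqrt h,\,x_2/h,\dots,x_d/h\bigr).
\]
The derivative bounds remain valid, and $|U(0)|\ge c\gamma h^\alpha$. The support has measure at most $Ch^{d-1/2}$. On it,
\[
|\partial_1r|\le C\sqrt h,\qquad |u_1|\le Ch^\alpha,\qquad |u_2|\le Ch^{\alpha+1/2}.
\]
Thus $|Dr\,u|\le Ch^{\alpha+1/2}$, and integration along the flow gives $|r\circ U^{-1}-r|\le Ch^{\alpha+1/2}$. By \eqref{eq:kl}, the divergence between $U$ and $\id$ is at most $CNh^{2\alpha+d+1/2}$. With $h=N^{-1/(2\alpha+d+1/2)}$, Le Cam's two-point bound gives $\mathcal R_\infty\ge ch^\alpha$.

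Finally, let $d+1\le m\le2d$. In coordinates centered at an interior point, consider the family whose log-ratio map is, up to constants,
\[
g(x)=(x_2,\dots,x_d,\ x_1^2,\ x_1x_2,\dots,x_1x_{m-d}).
\]
Its Schur complement is $(2x_1,x_2,\dots,x_{m-d})^\top$, a submersion that vanishes at the origin. This zero persists under small $C^2$ perturbations of $g$.\qed

\end{appendices}
\end{document}
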